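# On the Decomposition of Causal Background Knowledge in the Presence of Hidden Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts can often say that one variable causes another without knowing the intermediate steps. For Markov equivalence classes of DAGs, Fang, Zhao, Liu and He proved that such knowledge splits uniquely into a graph and a minimal set of residual clauses. They left hidden variables and selection bias open. We prove the decomposition for every Markov equivalence class of maximal ancestral graphs (MAGs), for arbitrary direct and ancestral constraints and, more generally, arbitrary direct causal clauses. We describe all residual sets and, for pairwise constraints on $n$ variables, compute the canonical one in time $O(n^5)$. The DAG theorem, for which their bound was $O(n^7)$, is a special case. For discrete variables with hidden confounding and no selection, we also prove that the identifiability of a causal effect depends only on the graph in the decomposition. It can be decided by inspecting one MAG per treatment variable.

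## 1 Introduction

Observational data determine a causal graph only up to Markov equivalence, and background knowledge can remove part of the remaining ambiguity. Suppose we know that a diet affects cardiac risk, and the data leave blood pressure and cholesterol as the only possible mediators. The diet must then affect at least one of them, although we may be unable to orient either edge. If unmeasured common causes are possible, the other association may be due to confounding alone.

This paper studies the representation of such knowledge when hidden variables and selection bias are allowed.

Without hidden variables, Meek (1995) showed that knowledge of edge directions is represented exactly by a maximally partially directed acyclic graph (MPDAG). Fang and He (2020) extended this to non-ancestral knowledge. Fang et al. (2022) introduced *direct causal clauses* (DCCs) to handle ancestral knowledge. Their Theorem 7 decomposes pairwise knowledge into an MPDAG and a unique minimal residual set of DCCs. Their Theorem 11 shows that the residual set has no bearing on identifiability. The proofs rest on the chordal chain components of a completed partially directed acyclic graph (CPDAG).

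With hidden variables, the equivalence class is described by a partial ancestral graph (PAG). Borboudakis and Tsamardinos (2012) incorporate path constraints by a search that can take exponential time. Complete orientation results cover tiered knowledge (Andrews et al., 2020), local knowledge (Wang et al., 2023) and certain families of graphs (Venkateswaran and Perković, 2024). The closest result is due to Wang and Zhou (2026). They find all invariant marks in polynomial time when the knowledge consists of individual tails, and they prove this task NP-hard given a single arrowhead. Individual tails are the DCCs with one head, and these never leave a residual set. Complete identification algorithms for PAGs are due to Jaber et al. (2019) and Chen and Mooij (2026). Their input is a graph, which cannot in general express ancestral knowledge.

Our main result, Theorem 3, removes the assumptions of causal sufficiency and no selection from the decomposition theorem. It applies to arbitrary DCCs, so it contains the DAG theorem for all three types of pairwise knowledge. The key step is a local characterization of the causal orders of a class of MAGs (Theorem 1). We then give the algorithm (Theorem 4) and prove the hidden-variable counterpart of the identifiability theorem (Theorem 5).

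Lowercase letters denote vertices and capitals denote vertex sets. The observed vertex set is $V$, and $n=|V|$.

### 1.1 Ancestral Graphical Models

We follow Richardson and Spirtes (2002). Each end of an edge carries a tail or an arrowhead, giving edges $u\to v$, $u\leftrightarrow v$ and $u-v$. An asterisk stands for any mark. A simple graph is *ancestral* if it has no directed cycle, no directed path between the ends of a bidirected edge, and no arrowhead at an endpoint of an undirected edge. Every vertex is its own ancestor and descendant.

A path is *anterior* if each edge has a tail at the end nearer the start. It is *into* an endpoint if it has an arrowhead there. It is a *collider path* if both of its marks at every interior vertex are arrowheads, which we call its *inner arrowheads*. A single edge counts as a collider path. A collider path is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each interior vertex is an ancestor of an endpoint. A *MAG* is an ancestral graph in which the endpoints of every inducing path are adjacent.

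An edge $u\to v$ is *visible* (Zhang, 2008b) if there is a collider path $(p_0,\dots,p_k=u)$ into $u$ that avoids $v$, has only parents of $v$ as interior vertices, and has $p_0$ not adjacent to $v$. We call this path a *witness*. Otherwise the edge is *invisible*.

We treat two settings together. *With selection*, $[\mathcal P]$ is a full Markov equivalence class of MAGs. *Without selection*, it is the nonempty set of members of such a class that have no undirected edge. The PAG $\mathcal P$ shows the marks common to $[\mathcal P]$ and has circles elsewhere. An arrowhead is *fixed* if it appears in $\mathcal P$. We use two known facts.

* **(F1)** Two MAGs on $V$ are Markov equivalent if and only if they have the same minimal collider paths (Zhao et al., 2005).
* **(F2)** In either setting, if $\mathcal P$ contains $a\,{*}\!\!\to b$ and has a circle at $b$ on an edge to $c$, then it contains $a\,{*}\!\!\to c$ (Zhang, 2008a, Lemma A.1).

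A path $(a,t,b)$ is *unshielded* if $a$ and $b$ are not adjacent. By (F1), it is then a collider in every member of $[\mathcal P]$ or in none.

### 1.2 Pairwise Causal Background Knowledge

For distinct $x,y$, a *direct constraint* says that $x$ and $y$ are adjacent with a tail at $x$. An *ancestral constraint* $x\dashrightarrow y$ says that there is an anterior path from $x$ to $y$. Without selection, this holds exactly when $x$ is a cause of $y$ in the underlying DAG. With selection, tails have their usual meaning: $x$ is a cause of its neighbor or of a selection variable.

For a constraint set $\mathcal K$, let $[\mathcal P,\mathcal K]$ be the set of members of $[\mathcal P]$ that satisfy it. If this set is nonempty, $\mathcal K$ is *consistent*. Its *restricted PAG* $\mathcal H$ then shows the marks common to $[\mathcal P,\mathcal K]$. We write $[\mathcal H]$ for the members of $[\mathcal P]$ that have all non-circle marks of $\mathcal H$, and $[\mathcal H,\mathcal R]$ for those that also satisfy $\mathcal R$.

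### 1.3 Intervention Calculus

Here we assume no selection. A *diagram* $\mathcal G$ has directed and bidirected edges, possibly both between one pair, and no directed cycle. Its MAG joins the pairs connected by an inducing path and has the same ancestral relations as $\mathcal G$.

In a *model* on $\mathcal G$, each observed variable takes finitely many values and is a function of its parents and of some mutually independent hidden inputs. Two variables may share an input only if a bidirected edge joins them.

Fix disjoint nonempty $X,Y\subseteq V$. The *effect* is the distribution of $Y$ under intervention on $X$. It is *identifiable* in a set of diagrams if any two models on these diagrams with the same strictly positive observational distribution have the same effect. It is identifiable in a set of MAGs if it is identifiable in the set of all diagrams with those MAGs.

Let $D(\mathcal G)$ be the set of vertices having a directed path to $Y$ that avoids $X$, where length zero is allowed. A *hedge* is a pair $\varnothing\ne F'\subseteq F$ such that:

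* each of $F$ and $F'$ is connected by bidirected edges within it;
* every vertex of $F$ has a directed path inside $F$ to $F'$;
* $F'\subseteq D(\mathcal G)$ and $F\cap X\neq\varnothing$.

Given the other conditions, $F\cap X\ne\varnothing$ is equivalent to $F\nsubseteq D(\mathcal G)$. We use two more known facts.

* **(F3)** The effect is identifiable in a single diagram if and only if there is no hedge. The ID algorithm decides this in polynomial time and returns a formula built from the observational distribution by sums, products and quotients (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).
* **(F4)** For fixed finite state spaces, the observational distributions of models on $\mathcal G$ satisfy the same polynomial equations as the nested Markov model of $\mathcal G$ (Evans, 2018). That model is unchanged by the maximal arid projection (Shpitser et al., 2018), which is recalled in Appendix A.6.

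Section 2 characterizes causal orders, Section 3 gives the decomposition, and Section 4 gives the algorithm. Section 5 treats identifiability. All proofs are in the appendix.

## 2 A Graphical Characterization of Causal Orders

Let $Z$ be the set of vertices carrying a fixed arrowhead in the setting with selection, and let $Z=V$ without selection. No member of $[\mathcal P]$ has an undirected edge at a vertex of $Z$.

**Definition 1 (Ranking).** A *ranking* is a map $r:V\to[0,\infty)$ that is positive on $Z$ and takes no positive value twice. A graph *follows* $r$ if vertices of rank $0$ carry no arrowhead and every edge $uv$ with $r(u)<r(v)$ has an arrowhead at $v$. The graph $\mathcal M_r$ has the skeleton of $\mathcal P$, with an arrowhead at $v$ on $uv$ exactly when that arrowhead is fixed or $r(u)<r(v)$.

Only the order of the positive values matters. Every member of $[\mathcal P]$ follows a ranking: give rank $0$ to the endpoints of undirected edges and order the rest topologically. If a vertex carries an arrowhead in that member, its descendants can be placed above all other vertices.

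**Theorem 1.** For a ranking $r$, the following statements are equivalent.

1. Some member of $[\mathcal P]$ follows $r$.
2. $\mathcal M_r\in[\mathcal P]$.
3. $r(t)\le r(s)$ whenever $\mathcal P$ has a tail at $t$ on $ts$, and $r(t)\le\max\{r(a),r(b)\}$ for every unshielded non-collider $(a,t,b)$.

Thus the possible causal orders are determined by edges and triples, although Markov equivalence of MAGs involves arbitrarily long paths. Note also that $\mathcal M_r$ has every tail of every member of $[\mathcal P]$ that follows $r$.

## 3 A Unified Representation of Causal Constraints

### 3.1 Direct Causal Clauses

We carry over the clauses of Fang et al. (2022) and the critical sets of Fang and He (2020).

**Definition 2 (Direct Causal Clause).** The DCC $t\xrightarrow{\rm or}S$, where $t\notin S$, holds in a MAG if some edge $ts$ with $s\in S$ has a tail at $t$. We call $t$ its *tail* and the elements of $S$ its *heads*.

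A head can be dropped if it is not adjacent to $t$ or if its edge has a fixed arrowhead at $t$. We always assume that this reduction has been made in the knowledge and in residual sets. A clause with no head never holds, so we also assume that head sets are nonempty.

A direct constraint is a DCC with one head. For ancestral constraints, consider the walks from $x$ to $y$ in which every three consecutive vertices form an unshielded non-collider. Let $C_{xy}$ be the set of their second vertices.

**Proposition 1.** A member of $[\mathcal P]$ satisfies $x\dashrightarrow y$ if and only if it satisfies $x\xrightarrow{\rm or}C_{xy}$.

Let $\mathcal K_0$ consist of $t\xrightarrow{\rm or}\{s\}$ for each tail at $t$ on an edge $ts$ of $\mathcal P$, and $t\xrightarrow{\rm or}\{a,b\}$ for each unshielded non-collider $(a,t,b)$. Given a DCC set $\mathcal K$, we call the clauses of $\mathcal K_0\cup\mathcal K$ *rules*. A ranking is *valid* if $r(t)\le\max_{s\in S}r(s)$ for every rule $t\xrightarrow{\rm or}S$.

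**Definition 3 (Closure).** A vertex $t\in U$ is *free* in $U$ if no rule with tail $t$ has all its heads in $U$. Write $\operatorname{ex}(U)$ for the set of free vertices of $U$. The *closure* $\operatorname{cl}(S)$ is the largest set $U\supseteq S$ with $\operatorname{ex}(U)\subseteq S$. A set is *closed* if it equals its closure.

Free vertices play the role of the potential leaf nodes of Fang et al. A vertex that is free in a set is free in every subset containing it. Hence the sets $U\supseteq S$ with $\operatorname{ex}(U)\subseteq S$ are closed under union, and $\operatorname{cl}$ is well defined, monotone and idempotent. For the same reason, $\operatorname{cl}(S)$ is reached from any superset of it by deleting free vertices outside $S$, one at a time in any order.

**Theorem 2.** A ranking $r$ is valid if and only if some member of $[\mathcal P,\mathcal K]$ follows it, and in that case $\mathcal M_r\in[\mathcal P,\mathcal K]$. The set $\mathcal K$ is consistent if and only if $\operatorname{cl}(\varnothing)\cap Z=\varnothing$. If it is consistent, then:

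1. $t\notin\operatorname{cl}(S)$ if and only if some valid $r$ has $r(t)>0$ and $r(t)>r(s)$ for all $s\in S$. In particular, $\operatorname{cl}$ depends only on $[\mathcal P,\mathcal K]$.
2. A DCC $t\xrightarrow{\rm or}S$ holds throughout $[\mathcal P,\mathcal K]$ if and only if $t\in\operatorname{cl}(S)$. Otherwise it fails in $\mathcal M_r$ for some valid $r$.

### 3.2 Equivalent Decomposition

Let $\mathcal K$ be consistent, with restricted PAG $\mathcal H$. Let $\mathcal T$ be the set of one-head clauses given by the tails of $\mathcal H$.

A *residual set* is a DCC set $\mathcal R$ with $[\mathcal H,\mathcal R]=[\mathcal P,\mathcal K]$. It is *non-redundant* if no proper subset is a residual set. A clause holding throughout $[\mathcal P,\mathcal K]$ is *head-minimal* if deleting any head destroys this property.

**Definition 4 (Residual Pair).** A pair $(t,U)$ is *critical* if $U$ is inclusion-minimal among the closed sets that contain $t$ and in which $t$ is not free. It is *residual* if, moreover, no clause of $\mathcal K_0\cup\mathcal T$ has tail $t$ and all its heads in $U$.

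**Theorem 3 (Equivalent Decomposition).** Let $\mathcal P$ be a PAG, with or without selection, and let $\mathcal K$ be a consistent DCC set. The residual pairs $(t_1,U_1),\dots,(t_m,U_m)$ depend only on $[\mathcal P,\mathcal K]$. Put
$$\mathcal R^*=\{t_i\xrightarrow{\rm or}\operatorname{ex}(U_i):1\le i\le m\}.$$

1. $[\mathcal P,\mathcal K]=[\mathcal H,\mathcal R^*]$.
2. A DCC set is a residual set if and only if all its clauses hold throughout $[\mathcal P,\mathcal K]$ and, for each $i$, it contains a clause $t_i\xrightarrow{\rm or}S_i$ with
$$\operatorname{ex}(U_i)\subseteq S_i\subseteq U_i.$$
3. Every non-redundant residual set has exactly $m$ clauses, one for each $i$.
4. $\mathcal R^*$ is the unique non-redundant residual set whose clauses are all head-minimal.

The uniqueness argument is a relative form of the theory of critical circuits in antimatroids (Korte and Lovász, 1984; Yoshikawa et al., 2017). Theorems 1 and 2 are what make that theory apply to MAGs.

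**Example 1.** Let $\mathcal P$ have edges $\circ\!\!\to$ from each of $x,w$ to each of $a,b$, together with $a\circ\!\!-\!\!\circ\, b$, $a\to y$ and $b\to y$. Every DAG in this class satisfies $x\dashrightarrow y$, but a MAG with $a\leftrightarrow x\leftrightarrow b$ does not. For this constraint, $\mathcal H=\mathcal P$ and $\mathcal R^*=\{x\xrightarrow{\rm or}\{a,b\}\}$. If we also learn $a\to b$, then $\operatorname{cl}(\{b\})=\{x,a,b\}$. Now $\mathcal H$ gains $a\to b$ and $x\to b$, and $\mathcal R^*$ is empty.

**Corollary 1.** Theorem 3 holds for the DAGs represented by a CPDAG, with the MPDAG in place of $\mathcal H$, for any consistent direct, ancestral and non-ancestral constraints.

Parts 1, 3 and 4 of this special case are Theorem 7 of Fang et al. (2022).

## 4 Polynomial-Time Algorithms

**Algorithm 1 (Decomposition).** The input is a PAG $\mathcal P$ and a DCC set $\mathcal K$.

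1. If $\operatorname{cl}(\varnothing)\cap Z\ne\varnothing$, report inconsistency and stop.
2. Start with $\mathcal H=\mathcal P$. For each circle at $t$ on an edge $ts$ of $\mathcal P$ with $t\in\operatorname{cl}(\{s\})$, put a tail at $t$. Then put an arrowhead at $s$ on each edge $ts$ that has a tail at $t$ and $s\in Z$.
3. For each $t\xrightarrow{\rm or}S$ in $\mathcal K$, compute $U=\operatorname{cl}(S)$. Keep $t\xrightarrow{\rm or}\operatorname{ex}(U)$ if both of the following hold:
   * no clause of $\mathcal K_0\cup\mathcal T$ has tail $t$ and all its heads in $U$;
   * every $t\xrightarrow{\rm or}S'$ in $\mathcal K$ with $S'\subseteq U$ has $\operatorname{ex}(U)\subseteq S'$.
4. Return $\mathcal H$ and the set of kept clauses.

Let $\|\mathcal K\|$ be the total number of heads in $\mathcal K$.

**Theorem 4.** Algorithm 1 computes $(\mathcal H,\mathcal R^*)$ in time $O\big((n+|\mathcal K|)(n^3+\|\mathcal K\|)\big)$. For direct and ancestral constraints on a PAG, and for all three types of constraints on a CPDAG, the total time is $O(n^5)$.

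On a PAG, the restriction on the type of constraint is necessary unless $\mathrm P=\mathrm{NP}$. Without selection, an arrowhead is a non-ancestral constraint. Given one such constraint, deciding whether $\mathcal H$ has a specified tail is coNP-hard (Wang and Zhou, 2026, Corollary 1).

## 5 Causal Inference with Background Knowledge

We now assume no selection. Following Perković et al. (2018), a MAG $\mathcal M$ is *amenable* if it has no invisible edge from $X$ to $D(\mathcal M)$.

Write $u\Rightarrow v$ if $u,v$ are adjacent and the mark at $u$ is not a fixed arrowhead. For each $x\in X$, construct a MAG $\mathcal N_x$ as follows.

1. Delete free vertices from $V$ until $\operatorname{cl}(\{x\})$ remains, and then until nothing remains. Let $r$ rank the vertices in reverse order of deletion.
2. Order the strong components of $\Rightarrow$ topologically, keeping the order $r$ within each component. Call this ranking $r^+$, and put $\mathcal N_x=\mathcal M_{r^+}$.

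**Theorem 5.** Let $\mathcal P$ be a PAG without selection, and let $\mathcal K$ be a consistent DCC set with restricted PAG $\mathcal H$. The following statements are equivalent.

1. The effect of $X$ on $Y$ is identifiable in $[\mathcal P,\mathcal K]$.
2. It is identifiable in $[\mathcal H]$.
3. $\mathcal N_x$ is amenable for every $x\in X$, and one of these MAGs has no hedge.

In this case, the ID algorithm applied to any $\mathcal N_x$ returns a formula that is correct for every diagram whose MAG lies in $[\mathcal H]$.

Condition 3 can be checked in polynomial time.

**Example 2.** Consider the effect of $b$ on $y$ in Example 1. Given only $x\dashrightarrow y$, the graph $\mathcal N_b$ contains $b\to a\to y$ with $b\to a$ invisible, so the effect is not identifiable. Once $a\to b$ is known, $\mathcal N_b$ is an amenable DAG. The effect is then obtained by adjusting for $\{x,w,a\}$.

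## 6 Discussion

Direct and ancestral knowledge has a canonical representation in every Markov equivalence class of MAGs. The chordal structure used for DAGs can be replaced by the local description of causal orders in Theorem 1.

Two limitations remain. First, Theorem 5 assumes finite state spaces and no selection, while Theorems 1–4 need neither assumption. Second, we make no uniqueness claim for non-ancestral knowledge with hidden variables, where even computing the restricted PAG is intractable.

## Appendix A Proofs

### A.1 Preliminaries

In an ancestral graph, an anterior path starting at a vertex that carries an arrowhead is directed. This gives two facts.

* **(A)** If there is an anterior path from $u$ to a neighbor $v$, then $uv$ has a tail at $u$.
* **(B)** If $a\,{*}\!\!\to b\to c$ and $a$ is adjacent to $c$, then $ac$ has an arrowhead at $c$.

Cutting out loops turns a collider walk between distinct vertices into a collider path. We may therefore use inducing walks in place of inducing paths. The relation $\Rightarrow$ of Section 5 is used in both settings.

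The next three lemmas are variants of known facts (Zhang, 2008a; Zhang and Spirtes, 2005; Tian, 2005). We prove the forms needed here.

**Lemma 1.** If $w_0\Rightarrow\dots\Rightarrow w_k$ is a path, there is no edge $w_0w_k$ with a fixed arrowhead at $w_0$.

*Proof.* Take a shortest counterexample, so $k\ge2$. A circle at $w_0$ on $w_0w_1$ would give $w_k\,{*}\!\!\to w_1$ by (F2), a shorter counterexample. So this mark is a tail. Since $w_0$ carries a fixed arrowhead, $w_0\to w_1$ is in $\mathcal P$.

Suppose $w_{i-1}\to w_i$ is in $\mathcal P$ and $i<k$. If $w_iw_{i+1}$ had a circle at $w_i$, then $w_{i-1}$ and $w_{i+1}$ would be adjacent by (F2). Applying (A) in a member where that circle is a tail gives $w_{i-1}\Rightarrow w_{i+1}$, which shortens the path. Hence the mark is a tail, and $w_i\to w_{i+1}$ is in $\mathcal P$. The whole path is therefore directed, contradicting (A). ∎

**Lemma 2.** In $\mathcal M\in[\mathcal P]$, let $(p_0,\dots,p_k)$ be a collider path avoiding $v$ whose interior vertices are parents of $v$. Suppose that $p_k$ is adjacent to $v$ and $p_0$ is not.

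(a) If the path is into $p_k$ and $p_kv$ has an arrowhead at $p_k$, the latter arrowhead is fixed.

(b) If $k\ge2$, $p_k\to v$, and all inner arrowheads of the path are fixed, then $\mathcal P$ has a tail at $p_i$ on $p_iv$ for $1\le i\le k$.

*Proof.* (a) The collider path $(p_0,\dots,p_k,v)$ has a subsequence that is a minimal collider path from $p_0$ to $v$. Its last interior vertex is not a parent of $v$, so it is $p_k$. Apply (F1).

(b) Suppose some member $\mathcal M'$ has an arrowhead at $p_i$ on $p_iv$, and take the least such $i$. In $\mathcal M'$, the vertices $p_1,\dots,p_{i-1}$ carry arrowheads and have tails toward $v$, so they are parents of $v$. The path $(p_0,\dots,p_i)$ is into $p_i$, by hypothesis if $i<k$ and by (A) if $i=k$. By (a) the arrowhead is fixed, contradicting $p_i\to v$ in $\mathcal M$. ∎

An *elementary change* passes, in either direction, between two ancestral graphs $\mathcal M,\mathcal M'$ that differ only in that an invisible edge $u\to v$ of $\mathcal M$ is $u\leftrightarrow v$ in $\mathcal M'$.

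**Lemma 3.** (a) Let $u\to v$ be invisible in an ancestral graph, and let $(p_0,\dots,p_k=u)$ be a collider path into $u$ avoiding $v$. Then $(p_0,\dots,p_j,v)$ is a collider path into $v$ for some $j<k$. We call this *rerouting*.

(b) Elementary changes preserve membership in $[\mathcal P]$.

*Proof.* (a) Let $p_j$ be the last interior vertex that is not a parent of $v$, with $j=0$ if there is none. By invisibility, $p_j$ is adjacent to $v$. By (B), the edge is into $v$, so it is bidirected if $j>0$.

(b) Collider paths of $\mathcal M$ are collider paths of $\mathcal M'$. Any other collider path of $\mathcal M'$ has $u$ as an interior vertex next to $v$. Rerouting gives a proper subsequence that is a collider path in both graphs. So the minimal collider paths agree. Ancestors in $\mathcal M'$ are ancestors in $\mathcal M$, so if $\mathcal M$ is a MAG, then $\mathcal M'$ is too.

Conversely, let $\mathcal M'$ be a MAG, and take an inducing path of $\mathcal M$ between $a$ and $b$. By invisibility, (A) and (B), every parent of $u$ is a parent of $v$. Thus every ancestor of $\{a,b\}$ other than $u$ remains one in $\mathcal M'$. If the path is not inducing in $\mathcal M'$, then $u$ is interior to it and $v$ is an ancestor of $\{a,b\}$ in $\mathcal M'$.

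In that case consider the two halves, running from $a$ and from $b$ to $u$. Stop a half at $v$ if it contains $v$, and reroute it otherwise. Together they form an inducing walk in $\mathcal M'$. So $a$ and $b$ are adjacent in either case, and $\mathcal M$ is a MAG. Now apply (F1). ∎

### A.2 Proof of Theorem 1

In a graph following $r$, directed edges increase the rank and undirected edges join vertices of rank $0$. Every $\mathcal M_r$ follows $r$. Each of its bidirected edges has a fixed arrowhead at the lower end, so $\mathcal M_r$ is ancestral by Lemma 1.

**Lemma 4.** If $\mathcal M\in[\mathcal P]$ follows $r$, then $\mathcal M_r$ is reached from $\mathcal M$ by elementary changes that only create tails. In particular, $\mathcal M_r\in[\mathcal P]$.

*Proof.* An arrowhead of $\mathcal M$ that is absent from $\mathcal M_r$ is a non-fixed arrowhead at $u$ on an edge $u\leftrightarrow v$ with $r(u)<r(v)$. Choose one with $r(v)-r(u)$ largest, and change the edge to $u\to v$. The new graph follows $r$.

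Suppose it has an edge $a\leftrightarrow b$ and a directed path from $a$ to $b$. The path uses $u\to v$, so $r(b)-r(a)>r(v)-r(u)$. By Lemma 1, the arrowhead at $a$ is not fixed. This contradicts our choice, so the new graph is ancestral. Its edge $u\to v$ is invisible by Lemma 2(a) applied to $\mathcal M$. Apply Lemma 3(b) and repeat. ∎

A *move* on a ranking either swaps two consecutive positive ranks, or transfers one vertex outside $Z$ between rank $0$ and the lowest positive position.

**Lemma 5.** For any rule set, any two valid rankings are joined by moves through valid rankings.

*Proof.* A ranking is valid exactly when each $t$ of positive rank is free in its lower set $\{u:r(u)\le r(t)\}$. List the positive vertices of the target ranking from the top as $v_1,\dots,v_k$. Suppose $v_1,\dots,v_{i-1}$ already occupy the top positions. Raise $v_i$ by moves until it lies just below them.

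The vertex $v_i$ is free in $V\setminus\{v_1,\dots,v_{i-1}\}$, and the lower sets of the other positive vertices do not grow. So validity is preserved. Finally, drop the remaining positive vertices to rank $0$, lowest first. ∎

**Lemma 6.** Let $r,r'$ satisfy condition 3 of Theorem 1 and differ by one move. If $\mathcal M_r\in[\mathcal P]$, then $\mathcal M_{r'}\in[\mathcal P]$.

*Proof.* **Case 1: a vertex $t$ is transferred.** The two graphs differ only on the edges between $t$ and the other vertices of rank $0$. These edges are undirected in one graph and into $t$ in the other, and $t$ has no other arrowhead. Since $t\notin Z$, every unshielded triple centered at $t$ is a non-collider. Condition 3 therefore makes these neighbors pairwise adjacent.

It follows that the two graphs have the same collider paths between nonadjacent vertices. The interior vertices of these paths rank above $t$ and have the same descendants in both graphs. So $\mathcal M_{r'}$ is a MAG, and (F1) applies.

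**Case 2: $u$ and $v$ are swapped, where $0<r(u)<r(v)$.** If they are nonadjacent, or if $u\leftrightarrow v$ in $\mathcal M_r$, then $\mathcal M_r$ follows $r'$ and Lemma 4 applies.

Otherwise $u\to v$. Since $r'$ satisfies condition 3, this tail is not in $\mathcal P$. The ranks are consecutive, so there is no other directed path from $u$ to $v$. Changing the edge to $u\leftrightarrow v$ thus gives an ancestral graph following $r'$. By Lemmas 3 and 4, it suffices to show that $u\to v$ is invisible in $\mathcal M_r$.

Suppose $(p_0,\dots,p_k=u)$ is a shortest witness. If $k=1$, then $(p_0,u,v)$ is an unshielded non-collider. The arrowhead at $u$ is not fixed, since otherwise the tail at $u$ on $uv$ would be in $\mathcal P$. Hence $r(p_0)<r(u)$, and $r'$ violates condition 3. So $k\ge2$.

All interior vertices are parents of $v$, so they rank below $u$. By Lemma 2(b), some inner arrowhead is not fixed. Say it is at $p_i$ on the edge to $w$, and let $w'$ be the other neighbor of $p_i$ on the path. Then
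$$r(w)<r(p_i)<r(u).$$
The vertices $w,w'$ are adjacent, because the arrowheads of an unshielded collider are fixed.

We may assume that $ww'$ has an arrowhead at $w$. Indeed, otherwise $p_i\Rightarrow w\Rightarrow w'$, so by Lemma 1 the arrowhead at $p_i$ from $w'$ is not fixed either. Then neither $w$ nor $w'$ is $u$, so one of them is interior and carries an arrowhead. Thus $w\to w'$, and we exchange their names.

Write the part of the path leading from $p_i$ away from $w$ as $z_0=p_i,\ z_1=w',\dots,z_l$. Let $j\ge1$ be the least index for which $z_j$ is not a parent of $w$, with $j=l$ if there is none. Lemma 2(a), applied to $(z_j,\dots,z_0)$ and $w$, shows that $z_j$ is adjacent to $w$. This edge is into $w$, by assumption if $j=1$ and by (B) otherwise. It is bidirected if $j<l$.

Deleting $z_0,\dots,z_{j-1}$ therefore leaves a collider path from $p_0$ to $u$. The vertex before $u$ is $w$ or an interior vertex. It ranks below $u$, so the path is into $u$. This is a shorter witness, a contradiction. ∎

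*Proof of Theorem 1.* Statements 1 and 2 are equivalent by Lemma 4. They imply statement 3, because a tail at $t$ on $ts$ forces $r(t)\le r(s)$. Conversely, suppose $r$ satisfies statement 3. Start from a ranking followed by any member, and join it to $r$ by Lemma 5 with the rules $\mathcal K_0$. Lemma 6 gives $\mathcal M_r\in[\mathcal P]$. ∎

### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* A shortest anterior path from $x$ to $y$ has no collider and, by (A), no chord. So its second vertex lies in $C_{xy}$.

Conversely, let $(a,b,c)$ be an unshielded non-collider with a tail at $a$ on $ab$. Whether $a\to b$ or $a-b$, the edge $bc$ has a tail at $b$. A first tail therefore propagates along a walk defining $C_{xy}$. Removing loops gives an anterior path. ∎

*Proof of Theorem 2.* A member of $[\mathcal P,\mathcal K]$ satisfies all rules, so every ranking it follows is valid. If $r$ is valid, then $\mathcal M_r\in[\mathcal P]$ by Theorem 1. It satisfies $\mathcal K$ because the clauses of $\mathcal K$ are reduced.

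For valid $r$, the highest vertex of any set is free in that set if its rank is positive. So $\operatorname{cl}(\varnothing)$ contains only vertices of rank $0$ and misses $Z$. The same observation proves the "if" direction of part 1.

Now suppose $\operatorname{cl}(\varnothing)\cap Z=\varnothing$. Delete free vertices from $V$ down to $\operatorname{cl}(S)$, and then down to $\operatorname{cl}(\varnothing)$. Give the deleted vertices decreasing positive ranks and the rest rank $0$. This ranking is valid, which proves consistency and the other direction of part 1.

For part 2, if $t\notin\operatorname{cl}(S)$, the ranking in part 1 gives an $\mathcal M_r$ violating the clause. Conversely, suppose a member of $[\mathcal P,\mathcal K]$ violates it. Then $t$ carries an arrowhead and, by (A), has no descendant in $S$. This member follows a ranking with the descendants of $t$ on top. Part 1 gives $t\notin\operatorname{cl}(S)$. ∎

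### A.4 Proofs of Theorem 3 and Corollary 1

**Lemma 7.** If $\mathcal H$ has a non-fixed arrowhead at $v$ on $uv$, then it has a tail at $u$, and $v\in Z$. Consequently $[\mathcal H]=[\mathcal P,\mathcal T]$.

*Proof.* For every valid $r$, the graph $\mathcal M_r$ has this arrowhead, so $r(u)<r(v)$. A member of $[\mathcal P,\mathcal K]$ with $u\leftrightarrow v$ would follow a ranking with $r(v)<r(u)$. Hence $\mathcal H$ has a tail at $u$.

Next, $t\in Z$ and $t\Rightarrow s$ imply $s\in Z$. Without selection this is trivial. With selection it follows from (F2) if the mark at $t$ is a circle, and otherwise $t\to s$ is in $\mathcal P$.

For valid $r$, each rule $t\xrightarrow{\rm or}S$ holds in $\mathcal M_r$, so it has a head $s$ with $t\Rightarrow s$ and $r(t)\le r(s)$. Resetting all ranks outside $Z$ to $0$ therefore preserves validity. The inequality $r(u)<r(v)$ must still hold, so $v\in Z$.

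Finally, in any member of $[\mathcal P]$, a tail opposite a vertex of $Z$ forces an arrowhead at that vertex. So $\mathcal T$ implies all marks of $\mathcal H$. ∎

*Proof of Theorem 3.* For closed $U$ and $t\in U$, Definition 3 and monotonicity give
$$t\notin\operatorname{ex}(U)\iff t\in\operatorname{cl}(U\setminus\{t\}),\tag{1}$$
$$\operatorname{cl}(S)=U\iff\operatorname{ex}(U)\subseteq S\subseteq U.\tag{2}$$
By (1) and Theorem 2, freeness in a closed set depends only on $[\mathcal P,\mathcal K]$. The same then holds for critical and residual pairs.

**Necessity in part 2.** Let $\mathcal R$ be a residual set. Its clauses hold throughout $[\mathcal P,\mathcal K]$, and by Lemma 7 the set $\mathcal T\cup\mathcal R$ is equivalent to $\mathcal K$. So some clause $t_i\xrightarrow{\rm or}S$ of $\mathcal K_0\cup\mathcal T\cup\mathcal R$ has $S\subseteq U_i$. It belongs to $\mathcal R$, since the pair is residual.

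The closed set $\operatorname{cl}(S)\subseteq U_i$ contains $t_i$, which is not free in it. Minimality gives $\operatorname{cl}(S)=U_i$, and (2) gives the required inclusions.

**Sufficiency in part 2.** Suppose $\mathcal R$ satisfies the stated conditions. Then $[\mathcal P,\mathcal K]\subseteq[\mathcal P,\mathcal T\cup\mathcal R]$. Moreover, for every critical pair $(t,U)$, some clause of $\mathcal K_0\cup\mathcal T\cup\mathcal R$ has tail $t$ and all its heads in $U$.

Let $r$ be valid for $\mathcal T\cup\mathcal R$. We show that it is valid for $\mathcal K$ by scanning its positive vertices from the top. Closedness and freeness refer to $\mathcal K$. Suppose the lower set $W$ of the current vertex $t$ is closed, as $V$ is initially.

If $t$ were not free in $W$, then $W$ would contain a set $U$ with $(t,U)$ critical. The corresponding clause would be violated by $r$. So $t$ is free in $W$, and $W\setminus\{t\}$ is closed by (1). The scan continues, and $r$ is valid for $\mathcal K$.

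Thus $\mathcal M_r$ satisfies $\mathcal K$ for every such $r$. By Theorem 2(2) applied to $\mathcal T\cup\mathcal R$, every clause of $\mathcal K$ holds throughout $[\mathcal P,\mathcal T\cup\mathcal R]=[\mathcal H,\mathcal R]$.

**Part 1.** The set $\mathcal K$ is itself a residual set. So it contains a clause $t_i\xrightarrow{\rm or}S$ with $\operatorname{ex}(U_i)\subseteq S\subseteq U_i$.

If $\operatorname{ex}(U_i)$ were empty, then $t_i\in U_i=\operatorname{cl}(\varnothing)\subseteq\operatorname{cl}(\{s\})$ for any $s\in S$. This would put $t_i\xrightarrow{\rm or}\{s\}$ in $\mathcal T$, although the pair is residual. Hence $t_i\xrightarrow{\rm or}\operatorname{ex}(U_i)$ is a reduced clause with a nonempty head set. It holds throughout $[\mathcal P,\mathcal K]$ by (2) and Theorem 2. Now apply part 2.

**Part 3.** By (2), a clause $t\xrightarrow{\rm or}S$ can serve only the pair $(t,\operatorname{cl}(S))$. By part 2, the non-redundant residual sets are therefore those with one clause for each residual pair and no other clause.

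**Part 4.** Suppose $t_i\xrightarrow{\rm or}S$ holds throughout $[\mathcal P,\mathcal K]$ and $S\subseteq\operatorname{ex}(U_i)$. Minimality again gives $\operatorname{cl}(S)=U_i$, so $S=\operatorname{ex}(U_i)$ by (2). Thus the clauses of $\mathcal R^*$ are head-minimal. Any other clause serving index $i$ has strictly more heads, so it is not head-minimal. ∎

*Proof of Corollary 1.* On a CPDAG, all three types of constraints translate into DCCs (Fang et al., 2022, Theorem 3). Let $\mathcal P$ be the PAG without selection of its DAGs. Let $\mathcal E$ list the directed edges of the CPDAG as one-head clauses.

For a DCC set containing $\mathcal E$ and a valid $r$, the graph $\mathcal M_r$ is a DAG. Indeed, an edge $u\leftrightarrow v$ with $r(u)<r(v)$ has a fixed arrowhead at $u$. This puts $v\to u$ in $\mathcal E$, contradicting validity.

By Theorem 2, such sets therefore have the same consistency and the same implied clauses over DAGs as over MAGs. In particular, the tails of $\mathcal H$ are those of the directed edges of the MPDAG, and the residual sets coincide. Apply Theorem 3 to $\mathcal K\cup\mathcal E$. ∎

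### A.5 Proof of Theorem 4

Steps 1 and 2 are correct by Theorem 2 and Lemma 7.

By Theorem 3(2) applied to $\mathcal K$, every residual pair is $(t,\operatorname{cl}(S))$ for a clause $t\xrightarrow{\rm or}S$ of $\mathcal K$. Such a pair $(t,U)$ fails to be critical exactly when some rule $t\xrightarrow{\rm or}S'$ has $S'\subseteq U$ and $\operatorname{cl}(S')\ne U$. By (2), the last condition means $\operatorname{ex}(U)\nsubseteq S'$. So step 3 keeps exactly $\mathcal R^*$.

The rules have total size $O(n^3+\|\mathcal K\|)$. To compute a closure, discard a rule when one of its heads is first deleted, and count for each vertex the remaining rules with that tail. This takes time linear in the total size, as do the tests in step 3 for one clause. There are $1+n+|\mathcal K|$ closures.

For pairwise constraints, $|\mathcal K|=O(n^2)$ and $\|\mathcal K\|=O(n^3)$. For each $y$, one backward search over ordered adjacent pairs finds all sets $C_{xy}$ in time $O(n^3)$.

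On a CPDAG, the negation of $x\dashrightarrow y$ gives the clauses $c\xrightarrow{\rm or}\{x\}$ for $c\in C_{xy}$, and there are at most $n^2$ distinct such clauses. The PAG need not be built, since the CPDAG supplies the rules $\mathcal K_0\cup\mathcal E$ directly. ∎

### A.6 Proof of Theorem 5

There is no selection in this subsection. We first reduce amenability of $[\mathcal H]$ to the graphs $\mathcal N_x$. These are loyal equivalent graphs in the sense of Zhang and Spirtes (2005).

**Lemma 8.** The graph $\mathcal N_x$ belongs to $[\mathcal P,\mathcal K]$. Both arrowheads of each of its bidirected edges are fixed, and each of its arrowheads at $x$ is in $\mathcal H$.

*Proof.* The ranking $r$ is valid. A tail at $t$ on $ts$ in $\mathcal M_r$ means that $t\Rightarrow s$ and $r(t)<r(s)$, so $r^+(t)<r^+(s)$. Hence $r^+$ is valid, and $\mathcal N_x$ has every tail of $\mathcal M_r$.

Let $u\leftrightarrow v$ be in $\mathcal N_x$ with $r^+(v)<r^+(u)$. The arrowhead at $v$ is fixed. If $u\Rightarrow v$, then $u$ and $v$ lie in one strong component, contradicting Lemma 1.

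A non-fixed arrowhead at $x$ is also in $\mathcal M_r$, so it comes from a vertex $c\in\operatorname{cl}(\{x\})$. By Theorem 2(1), every valid ranking puts $c$ below $x$. So the arrowhead is in $\mathcal H$. ∎

**Lemma 9.** If every $\mathcal N_x$ is amenable, then every member of $[\mathcal H]$ is amenable.

*Proof.* Fix $\mathcal M\in[\mathcal H]$ and $x\in X$, and write $\mathcal N=\mathcal N_x$. By Lemma 8, every edge $x\to w$ of $\mathcal M$ is in $\mathcal N$.

**Step 1: if such an edge is visible in $\mathcal N$, it is visible in $\mathcal M$.** Take a shortest witness $(p_0,\dots,p_k=x)$ in $\mathcal N$. Its arrowhead at $x$ is in $\mathcal M$, which settles the case $k=1$.

For $k\ge2$, the edges after $p_1$ are bidirected, so their arrowheads are fixed. Suppose the arrowhead at $p_1$ from $p_0$ is not fixed. Then $p_0\to p_1$ in $\mathcal N$, and (F2) gives $p_2\,{*}\!\!\to p_0$. Lemma 1 excludes $p_2\Rightarrow p_0\Rightarrow p_1$, so $p_0\leftrightarrow p_2$. This gives a shorter witness. Thus all inner arrowheads are fixed, and by Lemma 2(b) the path is a witness in $\mathcal M$.

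**Step 2.** Suppose $\mathcal M$ has an invisible edge from $x$ to $D(\mathcal M)$. By Step 1, $\mathcal M$ has a path $x\to w_1\to\dots\to w_k\in Y$, with all $w_i\notin X$, whose first edge is invisible in $\mathcal N$. Take a shortest one, so $(w_1,\dots,w_k)$ has no chord.

If $k=1$, or if $w_1\to w_2$ is in $\mathcal N$, then the path is directed in $\mathcal N$, as in Proposition 1. This contradicts the amenability of $\mathcal N$.

Otherwise $\mathcal N$ has a non-fixed arrowhead at $w_1$ from $w_2$, so $w_2\to w_1$ by Lemma 8. Since this arrowhead is not fixed, every other vertex $c$ with $c\,{*}\!\!\to w_1$ in $\mathcal N$ is adjacent to $w_2$. In particular $x$ is, and so $x\to w_2$ is in $\mathcal M$ and in $\mathcal N$.

Suppose $(p_0,\dots,x)$ is a witness for $x\to w_2$ in $\mathcal N$. It avoids $w_1$, which is a child of $w_2$. Go backward along it from $x$. Each $p_i$ is adjacent to $w_1$, because $x\to w_1$ is invisible. Each interior $p_i$ is then a parent of $w_1$, because $p_i\to w_2\to w_1$. By (B) we reach $p_0\,{*}\!\!\to w_1$, so $p_0$ is adjacent to $w_2$, a contradiction.

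Hence $x\to w_2$ is invisible in $\mathcal N$, which contradicts the choice of a shortest path. ∎

The next lemma is closely related to the analysis of invisible edges in Zhang (2008b).

**Lemma 10.** (a) If a diagram $\mathcal G$ has MAG $\mathcal M$, then so does $\mathcal G\cup\mathcal M$.

(b) If $u\to v$ is invisible in a MAG $\mathcal M$, adding $u\leftrightarrow v$ gives a diagram with MAG $\mathcal M$.

(c) Let $\mathcal M'$ arise from a MAG $\mathcal M$ by the elementary change of $u\to v$ to $u\leftrightarrow v$. Add to $\mathcal M'$ an edge $s\leftrightarrow v$ for each $s\leftrightarrow u$ in $\mathcal M$. The resulting diagram has MAG $\mathcal M'$.

*Proof.* The added edges do not change ancestral relations. It suffices to eliminate them from inducing paths.

(a) Each edge of $\mathcal M$ comes from an inducing path of $\mathcal G$. That path is into an endpoint whenever the edge is, since a tail would make the endpoint an ancestor of the other one. Substituting these paths gives an inducing walk in $\mathcal G$.

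(b) If $u$ is an endpoint of a path using the new edge, use $u\to v$ instead. Otherwise reroute the part of the path that ends at $u$ and avoids $v$.

(c) Split the path at $v$, and consider a part ending with a new edge $s\leftrightarrow v$. If it contains $u$, stop at $u$ and continue with $u\leftrightarrow v$. Otherwise replace the last edge by $s\leftrightarrow u$ and reroute in $\mathcal M$. In both cases the part becomes a collider path of $\mathcal M'$ into $v$ on a subset of its original vertices. ∎

The next lemma is a single-MAG relative of the hedge criterion of Jaber et al. (2019); see also Chen and Mooij (2026).

**Lemma 11.** Let $\mathcal M$ be amenable and have no hedge. Then no diagram $\mathcal G\supseteq\mathcal M$ with MAG $\mathcal M$ has a hedge.

*Proof.* Each extra edge of $\mathcal G$ is an edge $u\leftrightarrow v$ parallel to some $u\to v$. Call it a *bow ending at $v$*. All graphs between $\mathcal M$ and $\mathcal G$ have the same MAG and the same set $D$.

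Fix a topological order, and delete a bow $u\leftrightarrow v$ with $v$ as late as possible, obtaining $\mathcal G^-$. By induction, it suffices to turn any hedge $(F,F')$ of $\mathcal G$ into a hedge of $\mathcal G^-$. Below, "connected" refers to bidirected edges.

Suppose a set $T$ is connected in $\mathcal G$ but splits in $\mathcal G^-$ into $T_u\ni u$ and $T_v\ni v$. We claim that every $w\in T_u$ has an invisible edge $w\to v$ in $\mathcal M$. It follows that every parent of $w$ is a parent of $v$.

To prove the claim, induct on the distance from $u$ within $T_u$. A shortest path $w\leftrightarrow w'\leftrightarrow\dots\leftrightarrow u$, followed by $u\leftrightarrow v$, is inducing. So $w$ and $v$ are adjacent in $\mathcal M$. For $w\ne u$, their edge is not bidirected, since $T$ splits. It is not $v\to w$, since then $w'\to v\to w$ would make $w'\leftrightarrow w$ a bow with a later end. So $w\to v$. A witness for this edge, followed by the bidirected path, would be an inducing walk between nonadjacent vertices. This proves the claim.

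**Case 1: $F$ remains connected.** If $F'$ does too, we are done. Otherwise replace $F'$ by $F'_v$. Every vertex of $F'_u$ is a parent of $v$, so the result is a hedge.

**Case 2: $F$ splits.** The directed path from $v$ to $F'$ avoids $F_u$, which consists of parents of $v$. Hence $F''=F'\cap F_v$ is nonempty. It is connected, because the deleted edge was the only bidirected edge between $F_u$ and $F_v$.

Each vertex of $F_v$ has a directed path to $F''$ inside $F_v$: if its old path is about to enter $F_u$, step to $v$ instead. If $F_v$ missed $X$, then $v\in D$, and $F_u$ would contain a vertex of $X$ with an invisible edge to $v$. Amenability excludes this. So $(F_v,F'')$ is a hedge. ∎

A formula as in (F3) is *correct* for a diagram if it gives the effect in every model on that diagram with a strictly positive observational distribution. Here a MAG is also regarded as a diagram.

**Lemma 12.** If $\varphi$ is correct for an amenable MAG $\mathcal M$, it is correct for every diagram $\mathcal G$ with MAG $\mathcal M$.

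*Proof.* By Lemma 10(a), we may assume $\mathcal G\supseteq\mathcal M$. By (F3) and Lemma 11, some formula $\psi$ is correct for $\mathcal G$. It agrees with $\varphi$ on the positive distributions of models on $\mathcal M$.

We recall the maximal arid projection $\mathcal G^\dagger$. For a set $S$, obtain $\langle S\rangle$ from $V$ by repeatedly discarding vertices that, in the remaining induced subgraph, lack either a directed path or a bidirected path to $S$. Then $a\to b$ is in $\mathcal G^\dagger$ if and only if $a$ is a parent of a vertex of $\langle\{b\}\rangle$. A pair $a,b$ with no such directed edge gets $a\leftrightarrow b$ if and only if $\langle\{a,b\}\rangle$ is bidirected-connected.

Each edge of $\mathcal G^\dagger$ yields an inducing path in $\mathcal G$, and its directed edges run from ancestors to descendants. Since $\mathcal M\subseteq\mathcal G$, every edge of $\mathcal M$ is in $\mathcal G^\dagger$. Hence $\mathcal G^\dagger=\mathcal M$.

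Fix the state spaces and clear denominators in $\varphi-\psi$. Multiply the numerator by the product of all cell probabilities. The resulting polynomial vanishes for all models on $\mathcal M$. By (F4), it vanishes for all models on $\mathcal G$. So $\varphi=\psi$ on their positive distributions. ∎

**Lemma 13.** If two amenable MAGs differ by an elementary change, a formula is correct for one if and only if it is correct for the other.

*Proof.* Let $u\to v$ be in $\mathcal M$ and $u\leftrightarrow v$ in $\mathcal M'$. A formula correct for $\mathcal M$ is correct for $\mathcal M\cup\mathcal M'$, by Lemmas 10(b) and 12. Hence it is correct for $\mathcal M'$.

Conversely, a formula correct for $\mathcal M'$ is correct for the diagram $\mathcal G'$ of Lemma 10(c), by Lemma 12. Given a model on $\mathcal M$, substitute the equation for $u$ into the equation for $v$. Parents of $u$ are parents of $v$, so this gives a model on $\mathcal G'$ with the same observational distribution.

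If $u\notin X$, the substitution changes no value under the intervention. If $u\in X$, amenability gives $v\notin D(\mathcal M)$, so the equations that determine $Y$ under the intervention are unchanged. The two models thus have the same effect, and the formula is correct for $\mathcal M$. ∎

*Proof of Theorem 5.* Statement 2 implies statement 1, since $[\mathcal P,\mathcal K]\subseteq[\mathcal H]$.

Assume statement 1. By Lemma 8 and (F3), no $\mathcal N_x$ has a hedge. Suppose one of them had an invisible edge $x'\to d$ with $x'\in X$ and $d\in D(\mathcal N_x)$. Adding $x'\leftrightarrow d$ would preserve the MAG, by Lemma 10(b), and create the hedge $(\{x',d\},\{d\})$. So statement 3 holds.

Assume statement 3. By Lemma 9, all members of $[\mathcal H]=[\mathcal P,\mathcal T]$ are amenable. They are also connected by elementary changes within $[\mathcal H]$. Indeed, Lemma 4 takes each member to some $\mathcal M_r$ without losing a tail. Lemma 5 connects the rankings valid for $\mathcal T$, using only swaps because $Z=V$. Case 2 of Lemma 6 realizes each swap by elementary changes. The only tail that can be lost is on the swapped pair, and it is not in $\mathcal T$ because the new ranking is valid.

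Let $\varphi$ be the ID formula of a hedge-free $\mathcal N_x$. By Lemma 13, it is correct for every member of $[\mathcal H]$. By Lemma 12, it is correct for every diagram with such a MAG. This proves statement 2. It also shows that every $\mathcal N_x$ is hedge-free, which gives the last assertion. ∎
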